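# A SHORT CONVERGENCE PROOF FOR FAST DISTRIBUTED LOW-RANK REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives an elementary proof of the convergence theorem of Wai, Scaglione, Lafond and Moulines for the *fast DeFW* algorithm, a Frank-Wolfe method whose directions are computed by a gossip-based power method. The original argument relies on the theory of the noisy power method. We observe that, after one rescaling shared by all agents, the network average follows a linear recursion in which the gossip errors simply add up. The triangle inequality then gives accuracy and consensus at once. We recover the $\mathcal O(1/t)$ rate for convex losses, the $\mathcal O(1/T^{1-\alpha})$ rate for non-convex losses and the $\mathcal O(1/t)$ consensus rate, with the same success probability and the same orders of communication and computation. All constants are explicit, and no external convergence result is used.

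***Index Terms*—** convergence analysis, decentralized power method, Frank-Wolfe algorithm, gossip, low-rank regression

## 1. INTRODUCTION

Fitting a low-rank matrix to data spread over a network is a common task in learning and signal processing. The Frank-Wolfe (FW) method suits this task because each iteration needs only one leading eigenvector [2]. In the fast DeFW (F-DeFW) algorithm of Wai et al. [1], the agents compute this eigenvector jointly by a decentralized power method (DePM). The main theorem of [1] shows that logarithmically many power steps, each with logarithmically many gossip rounds, preserve the centralized FW rates.

The proof in [1] treats DePM as $N$ noisy power methods. It invokes a theorem of Hardt and Price [3], which rests on a contraction argument for principal angles and on a random matrix estimate [4]. The outer loop is then sketched using two lemmas on recursive sequences [5] and the analysis in [6]. A complete version of this argument must also bound from below the norms of the vectors that the agents normalize, since normalizing short vectors amplifies disagreement.

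Our proof needs none of these tools. We multiply the iterates by a common scalar that undoes the normalizations, and compare them with a plain matrix power. This gives one deterministic inequality (Lemma 1), valid for any number of gossip rounds. No angle is tracked and no normalizing factor is bounded from below. Randomness enters only through the density of a scalar Gaussian and Markov's inequality, and the outer loop reduces to three telescoping sums.

*Notations* — We write $[N]=\{1,\dots,N\}$, and $\mathcal S^d$ for the real symmetric $d\times d$ matrices. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, with inner product $\langle\cdot,\cdot\rangle$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. As in [1], $\mathcal O(\cdot)$ and $\Omega(\cdot)$ refer to sufficiently large $t$. A function $f$ is $S$-smooth if its gradient is $S$-Lipschitz, which implies

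$$f(\theta')\le f(\theta)+\langle\nabla f(\theta),\theta'-\theta\rangle+S\|\theta'-\theta\|^2/2 .\tag{1}$$

The definition in [1] displays only (1), but the proof there uses the Lipschitz property, so we adopt this standard meaning.

### 1.1. Related Works

The tangent-of-angle argument of [3] is the usual way to analyze inexact power iterations. A short single-vector version appears in [7, Sec. 4.1], and an accelerated version is applied to decentralized PCA in [8]. Closest to our approach is the comparison of exact and inexact unnormalized iterates by Garber and Hazan [9, Lemma 4.1]. Their setting is centralized, and their tolerance is exponentially small in the number of power steps. Postponing normalization is also a familiar device for Oja's method, e.g., [10]. What we add is a rescaling that handles $N$ separate normalizations with an error linear in the number of steps.

Once the FW descent inequality is established, the last two steps of our proof are the standard ones of [2] and [6]. A related algorithm for networks with a master node is analyzed in [11].

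## 2. DISTRIBUTED LOW RANK REGRESSION

Each agent $i\in[N]$ holds an $S$-smooth loss $f_i:\mathcal S^d\to\mathbb R$, where $d\ge2$. For a given $R>0$, the agents seek to solve

$$\min_{\theta\in\mathcal C}\ F(\theta):=\frac1N\sum_{i=1}^Nf_i(\theta),\qquad \mathcal C:=\{\theta\in\mathcal S^d:\ \theta\succeq0,\ \mathrm{Tr}(\theta)=R\}.\tag{2}$$

In [1], trace-norm constrained regression is put in this form with $f_i(\theta)=\tilde f_i(\theta_2)+(\delta/N)\mathrm{Tr}(\theta)$, where $\theta_2$ is the off-diagonal block of $\theta$ and $\delta\in\mathbb R$ is a free parameter. Our proof does not use this structure.

The set $\mathcal C$ is convex and compact, with diameter at most $2R$. Let

$$K:=\max_{i\in[N],\,\theta\in\mathcal C}\|\nabla f_i(\theta)\|<\infty .$$

Then $F$ varies by at most $2RK$ on $\mathcal C$. If the losses are $G$-Lipschitz, then $K\le G$.

Gossip uses a doubly stochastic matrix $W\in\mathbb R_+^{N\times N}$ with $\sigma:=\sigma_2(W)<1$. Put $J=\mathbf 1\mathbf 1^\top/N$. For $L\ge1$, the matrix $W^L-J=(W-J)^L$ has spectral norm at most $\sigma^L$. By the Cauchy-Schwarz inequality,

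$$\sum_{j=1}^N\big|[W^L]_{ij}-1/N\big|\le\eta:=\sqrt N\sigma^L,\quad\forall\, i\in[N].\tag{3}$$

## 3. MAIN RESULTS

We first show that DePM brings all agents close to the same top eigenvector, and then deduce the convergence of F-DeFW.

### 3.1. Decentralized Power Method (DePM)

Let $A_1,\dots,A_N\in\mathcal S^d$ satisfy $\|A_j\|\le K$, and let $M:=N^{-1}\sum_jA_j$.

> **Algorithm 1** DePM [1], with integer parameters $L,P\ge1$.
>
> 1. The agents draw independent standard Gaussian vectors $v_1^0,\dots,v_N^0\in\mathbb R^d$.
> 2. For $p=1,\dots,P$, agent $i$ uses $L$ gossip rounds to compute
> $$y_i^p=\textstyle\sum_j[W^L]_{ij}A_jv_j^{p-1},\qquad v_i^p=y_i^p/\|y_i^p\|.$$
> 3. Agent $i$ returns $v_i^P$.

If $y_i^p=0$, we take $v_i^p$ to be a fixed unit vector. The output is unchanged when all the $A_j$, or all the $v_j^0$, are multiplied by the same positive number.

**H1** *The largest eigenvalue of $M$ is $\sigma_1(M)$, with unit eigenvector $u$. Moreover, $\sigma_1(M)\le B$ and $\sigma_1(M)-\sigma_2(M)\ge\xi>0$.*

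The first sentence is implicit in [1], where the top eigenvector is identified with the top singular vector. It cannot be omitted, as we show at the end of Section 3.2.

For a configuration $v=(v_1,\dots,v_N)$, define the linear functional

$$h(v):=N^{-1}\textstyle\sum_ju^\top A_jv_j .$$

**Lemma 1** *Assume H1 with $\sigma_1(M)=1$. Start DePM from any vectors with $\|v_j^0\|\le1$, and put $h=h(v^0)$. Then, for all $L,P\ge1$ and $i\in[N]$,*

$$\big\||h|\,v_i^P-hu\big\|\le2Ke^{-\xi(P-1)}+8K^3\eta P.\tag{4}$$

*Proof:* Note that $K\ge1$ and $|h|\le K$. The left side of (4) is at most $2K$, so we may assume $4K^2\eta P\le1$. For a unit vector $w$, a scalar $c\ge0$ and any vector $x$, the triangle inequality gives

$$\big\|\|x\|w-x\big\|\le\big|\|x\|-c\big|+\|cw-x\|\le2\|cw-x\|.\tag{5}$$

Define the rescaled network averages by

$$r_0:=1,\qquad x_p:=\frac{r_{p-1}}N\sum_jA_jv_j^{p-1},\qquad r_p:=\|x_p\|,$$

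and let $r:=\max_{0\le p\le P}r_p$. By (3), $\|r_{p-1}y_i^p-x_p\|\le K\eta r$. Since $r_{p-1}y_i^p$ is a nonnegative multiple of $v_i^p$, (5) yields

$$\|r_pv_i^p-x_p\|\le2K\eta r,\quad 1\le p\le P.\tag{6}$$

Applying $A_i$ to the vector in (6) and averaging over $i$, we obtain

$$\|x_{p+1}-Mx_p\|\le2K^2\eta r,\quad 1\le p<P.$$

As $\sigma_1(M)=1$, these errors add up to $\|x_p-M^{p-1}x_1\|\le2K^2\eta r(p-1)$. Together with (6), this gives

$$\|r_pv_i^p-M^{p-1}x_1\|\le2K^2\eta Pr,\quad1\le p\le P.\tag{7}$$

The right side is at most $r/2$, and $\|x_1\|\le K$. Hence every $r_p$ is at most $K+r/2$, so $r\le2K$.

Finally, $u^\top x_1=h$, and $M$ has spectral norm at most $1-\xi$ on $u^\perp$. Thus $\|M^{P-1}x_1-hu\|\le Ke^{-\xi(P-1)}$, and (7) gives

$$\|r_Pv_i^P-hu\|\le Ke^{-\xi(P-1)}+4K^3\eta P .$$

Applying (5) with $x=hu$ proves (4). **Q.E.D.**

It remains to choose the parameters. Below, any $L\ge1$ is admissible if $\sigma=0$.

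**Proposition 1** *Assume H1. Let $0<\epsilon\le1$ and $Q:=3NdK/(\xi\epsilon)$, and suppose that*

$$L\ge\frac{7\log Q}{\log(1/\sigma)},\qquad P\ge\frac{6B}{\xi}\log Q.$$

*Then, with probability at least $1-\epsilon$, there is a sign $s\in\{\pm1\}$ such that $\|v_i^P-su\|\le\epsilon$ for all $i\in[N]$.*

*Proof:* Divide the $A_j$, $K$, $B$ and $\xi$ by $\sigma_1(M)$. This changes neither the output nor the conditions on $L,P$. Now $\xi\le\sigma_1(M)=1\le K$, so $Q\ge6NK/\xi\ge6$. Also, $P\ge m:=\lfloor(6/\xi)\log Q\rfloor$.

Call a configuration $v$ *good* if $\max_j\|v_j\|\le1$ and $|h(v)|\ge Q^{-2}$. The scalar $h(v^0)$ is a centered Gaussian with variance

$$N^{-2}\textstyle\sum_j\|A_ju\|^2\ge\|Mu\|^2/N=1/N.$$

Bounding its density gives $\Pr(|h(v^0)|<1/Q)\le\sqrt N/Q$. Markov's inequality for the stacked vector $v^0\in\mathbb R^{Nd}$ gives $\Pr(\|v^0\|>Q)\le\sqrt{Nd}/Q$. So the equivalent starting point $v^0/Q$ is good with probability at least $1-\epsilon$.

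Split the $P$ steps into consecutive blocks with lengths in $[m,2m]$. A block of length $n$ has $\xi(n-1)\ge6\log Q-2\ge4\log Q$. For such a block, the right side of (4) is at most

$$\frac{2K}{Q^4}+\frac{96\sqrt NK^3\log Q}{\xi Q^7}\le\frac1{3Q^3}+\frac{96}{6^3Q^3}\le\frac1{Q^3},$$

where we used $\sqrt NK^3/\xi\le(Q/6)^3$ and $\log Q\le Q$. By Lemma 1, a block that starts at a good configuration ends with all agents within $1/Q$ of $su$, for one sign $s$. This configuration has $|h|\ge1-K/Q\ge5/6$, so it is good again. The conclusion therefore holds after every block, and $1/Q\le\epsilon$. **Q.E.D.**

### 3.2. Fast DeFW algorithm

> **Algorithm 2** F-DeFW [1], from arbitrary initial points $\theta_1^i\in\mathcal S^d$. For $t=1,2,\dots$:
>
> 1. Run DePM with fresh Gaussian vectors, parameters $L_t,P_t$ and matrices $A_j=-\nabla f_j(\theta_t^j)$. Let $a_t^i$ be the output of agent $i$.
> 2. Set $\theta_{t+1}^i=(1-\gamma_t)\theta_t^i+\gamma_tR\,a_t^i(a_t^i)^\top$ for all $i\in[N]$.

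The step size is either $\gamma_t=2/(t+1)$, or $\gamma_t=t^{-\alpha}$ with $\alpha\in[1/2,1)$. Both rules satisfy

$$1/t\le\gamma_t\le1/\sqrt t.\tag{8}$$

In particular $\gamma_1=1$, so $\theta_t^i\in\mathcal C$ for all $t\ge2$. Define

$$\bar\theta_t:=\frac1N\sum_i\theta_t^i,\qquad M_t:=-\frac1N\sum_i\nabla f_i(\theta_t^i),\qquad g_t:=\max_{\theta\in\mathcal C}\langle\nabla F(\bar\theta_t),\bar\theta_t-\theta\rangle .$$

**Theorem 1** *Assume that every $M_t$ satisfies H1. Fix $\tilde c>0$ and $t_0\ge1$. Put $Q_t:=3NdKt^2/(\xi\tilde c)$ and $C:=t_0^2(100SR^2+4RK)$, and suppose that*

$$L_t\ge\frac{7\log Q_t}{\log(1/\sigma)},\qquad P_t\ge\frac{6B}\xi\log Q_t,\qquad\forall\,t>t_0.\tag{9}$$

*Then the following bounds hold with probability at least $1-(\pi^2/6)\tilde c$.*

- *(Convex loss) If the $f_i$ are convex, $\theta^\star$ solves (2) and $\gamma_t=2/(t+1)$, then*

$$F(\bar\theta_t)-F(\theta^\star)\le4C/t,\quad\forall\,t\ge2.\tag{10}$$

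- *(Non-convex loss) If $\gamma_t=t^{-\alpha}$ with $\alpha\in[1/2,1)$, then*

$$\min_{t\in[T/2+1,\,T]}g_t\le5C/T^{1-\alpha},\quad\forall\,T\ge2.\tag{11}$$

- *(Consensus) Under either step size rule,*

$$D_t:=\max_{i,j}\|\theta_t^i-\theta_t^j\|\le48Rt_0^2/t,\quad\forall\,t\ge2.\tag{12}$$

This contains [1, Theorem 1]. Indeed, for all large $t$ we have $Q_t\le(t/\xi)^3$ and $Q_t\le dNt^3/\tilde c$. Hence (9) holds for some $t_0$ under the schedules of [1],

$$L_t=\Omega\Big(\frac{\log(t/\xi)}{\log(1/\sigma)}\Big),\qquad P_t=\Omega\Big(\frac B\xi\log\frac{dNt^3}{\tilde c}\Big),$$

with the absolute constants $21$ and $6$. The index $t=1$ concerns only the initial points and does not affect the rates. If (9) is imposed with $t_0=1$, the constants in (10)–(12) depend only on $S$, $R$ and $K$.

*Proof:* We may assume $\tilde c\le1$, as the claim is otherwise empty. For each $t>t_0$, apply Proposition 1 with $\epsilon=\tilde c/t^2$, conditionally on the earlier iterations. By a union bound, with probability at least $1-(\pi^2/6)\tilde c$ there are unit top eigenvectors $u_t$ of $M_t$ with $\|a_t^i-u_t\|\le1/t^2$ for all $i$ and all $t>t_0$. For $t\le t_0$, this distance is trivially at most $2$. Since $\|aa^\top-uu^\top\|\le2\|a-u\|$ for unit vectors,

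$$\|a_t^i(a_t^i)^\top-u_tu_t^\top\|\le4t_0^2/t^2,\quad\forall\,i\in[N],\ t\ge1.\tag{13}$$

The rest of the proof is deterministic.

*Consensus.* By (13), $D_{t+1}\le(1-\gamma_t)D_t+8Rt_0^2\gamma_t/t^2$. Multiplying by $t$ and using (8),

$$tD_{t+1}\le(t-1)D_t+8Rt_0^2\,t^{-3/2}.$$

Since $\sum_{t\ge1}t^{-3/2}<3$, summing gives $(t-1)D_t\le24Rt_0^2$, which implies (12).

*Descent.* Let $t\ge2$ and $Z_t:=(R/N)\sum_ia_t^i(a_t^i)^\top\in\mathcal C$, so that $\bar\theta_{t+1}=\bar\theta_t+\gamma_t(Z_t-\bar\theta_t)$. Smoothness gives $\|\nabla F(\bar\theta_t)+M_t\|\le SD_t$. We also have $\|M_t\|\le K$, and every $\theta\in\mathcal C$ satisfies $\langle M_t,\theta\rangle\le\langle M_t,Ru_tu_t^\top\rangle$. By (13), (12) and (8), it follows that for every $\theta\in\mathcal C$,

$$\begin{aligned}\langle\nabla F(\bar\theta_t),Z_t-\theta\rangle&\le2RSD_t+\langle M_t,Ru_tu_t^\top-Z_t\rangle\\&\le2RSD_t+4RKt_0^2/t^2\\&\le t_0^2(96SR^2+4RK)\,\gamma_t.\end{aligned}$$

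Choose the $\theta$ that attains $g_t$. Then (1), with $\|Z_t-\bar\theta_t\|\le2R$, gives

$$F(\bar\theta_{t+1})\le F(\bar\theta_t)-\gamma_tg_t+C\gamma_t^2,\quad\forall\,t\ge2.\tag{14}$$

*Convex loss.* Put $\Delta_t:=F(\bar\theta_t)-F(\theta^\star)$. Convexity gives $g_t\ge\Delta_t$, so $\Delta_{t+1}\le(1-\gamma_t)\Delta_t+C\gamma_t^2$. Multiplying by $t(t+1)$,

$$t(t+1)\Delta_{t+1}\le(t-1)t\,\Delta_t+4C.$$

Since $2\Delta_2\le4RK\le4C$, summing gives $(t-1)t\,\Delta_t\le4C(t-1)$, which is (10).

*Non-convex loss.* The interval $[T/2+1,T]$ contains $\lfloor T/2\rfloor\in[T/3,T/2]$ integers. Each of them has $\gamma_t\ge T^{-\alpha}$ and $\gamma_t^2\le2/T$. Summing (14) over these integers,

$$\frac{T^{1-\alpha}}3\min_tg_t\le\sum_t\gamma_tg_t\le2RK+C\le\frac{3C}2,$$

which gives (11). **Q.E.D.**

We close with the sign condition in H1. Take $N=1$, $d=2$ and $f_1(\theta)=\mathbf 1^\top\theta\mathbf 1$, which has the regression form of Section 2 with $\tilde f_1(x)=2x$ and $\delta=1$. Then $M_t=-\mathbf 1\mathbf 1^\top$ has singular values $2$ and $0$, and DePM almost surely returns $\pm\mathbf 1/\sqrt2$. Thus $F(\bar\theta_t)=2R$ for all $t\ge2$, although $\min_{\mathcal C}F=0$. A singular value gap alone is therefore not enough.

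For the regression losses, the sign condition holds automatically when $\delta<0$. Indeed, $M_t+(\delta/N)I$ has zero diagonal blocks, so its spectrum is symmetric about zero. Choosing $\delta<0$ leaves the minimizers unchanged, because the trace is constant on $\mathcal C$.

## 4. CONCLUSIONS

We have given a complete and elementary proof of the convergence theorem for F-DeFW. Its main step is the rescaling in Lemma 1, which turns the agents' separately normalized iterations into one linear recursion with additive errors. The network enters only through (3), so the argument also applies to any other deterministic linear averaging protocol that attains the same accuracy $\eta$.

## 5. REFERENCES

[1] H.-T. Wai, A. Scaglione, J. Lafond, and E. Moulines, "Fast and privacy preserving distributed low-rank regression," in *Proc. ICASSP*, 2017.

[2] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," in *ICML*, 2013.

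[3] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *NIPS*, 2014.

[4] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, vol. 62, no. 12, pp. 1707–1739, 2009.

[5] B. T. Polyak, *Introduction to Optimization*. Optimization Software, 1987.

[6] H.-T. Wai, J. Lafond, A. Scaglione, and E. Moulines, "Decentralized Frank-Wolfe algorithm for convex and non-convex problems," arXiv:1612.01216, 2016.

[7] Y. Chen, A. Gilyén, and R. de Wolf, "A quantum speed-up for approximating the top eigenvectors of a matrix," arXiv:2405.14765, 2024.

[8] P. Aguié, M. Even, and L. Massoulié, "Improved analysis of the accelerated noisy power method with applications to decentralized PCA," in *ICML*, 2026, arXiv:2602.03682.

[9] D. Garber and E. Hazan, "Fast and simple PCA via convex optimization," arXiv:1509.05647, 2015.

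[10] O. Shamir, "Convergence of stochastic gradient descent for PCA," in *ICML*, 2016.

[11] W. Zheng, A. Bellet, and P. Gallinari, "A distributed Frank-Wolfe framework for learning low-rank matrices with the trace norm," arXiv:1712.07495, 2017.
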